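# A Short Convergence Proof for Structured Graph Learning via Spectral Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints on the eigenvalues of a graph matrix offer a tractable way to learn graphs with a prescribed structure. Kumar, Ying, Cardoso and Palomar built the SGL algorithm on this idea, and their main theorem states that its iterates converge to the set of Karush–Kuhn–Tucker (KKT) points. We give a short, elementary proof of that theorem. Every iterate already satisfies the KKT conditions for the eigenvectors and eigenvalues. The step in the edge weights is exactly the residual of the remaining condition, and one descent inequality sends it to zero. The proof needs no convergence theorem for block methods and no constraint qualification for the orthogonality constraint. It also covers the companion algorithms SGA and SGLA.

## 1. Introduction

A weighted graph records which of $p$ variables interact, and how strongly. Gaussian graphical modeling estimates such a graph from a sample covariance matrix $S$. When the unknown $\Theta$ is a graph Laplacian, the estimate solves

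$$
\underset{\Theta}{\text{minimize}}\quad -\log\operatorname{gdet}(\Theta)+\operatorname{tr}(S\Theta)+\alpha\|\Theta\|_1, \tag{1}
$$

where $\operatorname{gdet}$ is the product of the nonzero eigenvalues.

One often knows in advance that the graph should have $k$ components, or should be bipartite. Both properties can be read from a spectrum. Kumar et al. (2019a) therefore add to (1) a penalty that draws the Laplacian or adjacency matrix towards an admissible spectrum. Their algorithms SGL, SGA and SGLA update edge weights, eigenvectors and eigenvalues in turn.

The eigenvector update makes convergence look delicate, because its feasible set is nonconvex and its solution is not unique. We show that successive eigenvectors need not be close to one another. It is enough to follow the edge weights.

### 1.1 Related work

The convergence of SGL is Theorem 5 of Kumar et al. (2019a); see also Kumar et al. (2019b, 2020). The original proof invokes the block successive upper-bound minimization (BSUM) theorem of Razaviyayn et al. (2013). That theorem assumes convex constraints, so the orthogonality constraint is handled by a reference to Fu et al. (2017). A constraint qualification and the KKT system are then checked. The eigenvalue update needs its own case analysis, and SGLA needs a further subsequence argument over five blocks. Di Nino et al. (2026) follow the same route in a recent extension to connection graphs.

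Our tools are known. Grippo and Sciandrone (2000) showed that methods with two blocks can do without unique minimizers. Closest to our argument are Lapucci and Kanzow (2022), who alternate a descent step with exact minimization over a nonconvex set, and Zhu and Li (2018), who use sufficient decrease in only one block. Peng and Vidal (2023) and Li et al. (2023) develop general theories for block methods on manifolds.

Lemma 1 below is the standard descent estimate for projected gradient steps (Beck, 2017), written with the natural residual of complementarity theory (Facchinei and Pang, 2003). Lemma 3 is the inequality of Fan (1949). The upper bound in Lemma 2 appears in Kumar et al. (2019a). Lemma 5 uses the logarithmic determinant as a barrier, as do Medvedovsky et al. (2023). We prove all of these lemmas.

### 1.2 Summary of contributions

First, we prove the SGL theorem directly. The proof allows any starting point, uses the original step size, and permits any choice of eigenvectors when eigenvalues are repeated. Beyond basic analysis and linear algebra, it uses only Farkas' lemma.

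Second, we remove the isotonic regression problem from the analysis. Its input is always sorted, so its solution has a closed form.

Third, we apply the same argument to SGA and SGLA. For SGA we also show that the step size condition can always be met.

### 1.3 Outline and Notation

Section 2 states the KKT conditions and analyzes the weight step. Section 3 proves the main theorem. Sections 4 and 5 treat SGA and SGLA, and Section 6 concludes. Two routine verifications are in the Appendix. Numbered results of Kumar et al. refer to arXiv:1904.09792.

Inequalities between vectors, the minimum of two vectors, and $(\mathbf a)^+=\max(\mathbf a,\mathbf 0)$ are taken entrywise. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and Frobenius for matrices. We write $\Lambda=\operatorname{Diag}(\boldsymbol\lambda)$ and $\Psi=\operatorname{Diag}(\boldsymbol\psi)$, and $\operatorname{diag}(X)$ is the vector of diagonal entries of $X$.

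A sequence *converges to a set* if its distance from that set tends to zero. For a bounded sequence, it suffices that every limit point belongs to the set.

## 2. Problem Formulation

### 2.1 A general framework and its KKT conditions

Each problem below minimizes a function $F(\mathbf x)$ that is smooth near the feasible set. Here $\mathbf x=(\mathbf w,\mathbf y)$, and $\mathbf w\ge\mathbf 0$ holds one weight $w_{ij}=w_{ji}$ for each pair of distinct vertices. The variable $\mathbf y$ consists of one or two pairs $(U,\boldsymbol\lambda)$, where $U^TU=I$ and $\boldsymbol\lambda$ lies in a polyhedron.

No constraint involves two blocks. A feasible point is therefore a KKT point exactly when the following hold, the last two for each pair:

- **(K1)** $\nabla_{\mathbf w}F\ge\mathbf 0$ and $\langle\mathbf w,\nabla_{\mathbf w}F\rangle=0$.
- **(K2)** $\nabla_UF+2UM=0$ for some symmetric matrix $M$.
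- **(K3)** $-\nabla_{\boldsymbol\lambda}F$ is a nonnegative combination of the outer normals of the linear inequalities active at $\boldsymbol\lambda$.

By Farkas' lemma, (K3) holds whenever $\boldsymbol\lambda$ minimizes $F$ over its polyhedron with the other variables fixed (Nocedal and Wright, 2006, Chapter 12).

### 2.2 The weight step

For a constant $\kappa>0$, define the continuous map

$$
\mathbf r(\mathbf x)=\min\big(\mathbf w,\ \kappa^{-1}\nabla_{\mathbf w}F(\mathbf x)\big).
$$

Condition (K1) says precisely that $\mathbf r(\mathbf x)=\mathbf 0$. All three algorithms update the weights by

$$
\mathbf w^{t+1}=\big(\mathbf w^t-\kappa^{-1}\nabla_{\mathbf w}F(\mathbf x^t)\big)^+=\mathbf w^t-\mathbf r(\mathbf x^t). \tag{2}
$$

**Lemma 1.** *Let $\mathbf x^t=(\mathbf w^t,\mathbf y^t)$, $t\ge0$, be feasible points satisfying (2). Suppose that*

- *(a) the set $\mathcal C$ of feasible points with $F\le F(\mathbf x^0)$ is compact;*
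- *(b) $F(\mathbf w^{t+1},\mathbf y^t)\le F(\mathbf x^t)-\langle\nabla_{\mathbf w}F(\mathbf x^t),\mathbf r(\mathbf x^t)\rangle+\frac\kappa2\|\mathbf r(\mathbf x^t)\|^2$ for all $t$;*
- *(c) $F(\mathbf x^{t+1})\le F(\mathbf w^{t+1},\mathbf y^t)$ for all $t$.*

*Then the sequence stays in $\mathcal C$, and every limit point satisfies (K1).*

*Proof.* Put $\mathbf g=\nabla_{\mathbf w}F(\mathbf x^t)$ and $\mathbf r=\mathbf r(\mathbf x^t)$. In each coordinate $e$, either $r_e=g_e/\kappa$ or $0\le r_e\le g_e/\kappa$. Hence $\langle\mathbf g,\mathbf r\rangle\ge\kappa\|\mathbf r\|^2$, and (b) and (c) give

$$
F(\mathbf x^{t+1})\le F(\mathbf x^t)-\tfrac\kappa2\|\mathbf r(\mathbf x^t)\|^2. \tag{3}
$$

So the sequence stays in $\mathcal C$, where $F$ is bounded below. Summing (3) shows that $\mathbf r(\mathbf x^t)\to\mathbf 0$. By continuity, $\mathbf r$ vanishes at every limit point. ∎

## 3. Convergence under Laplacian Spectral Constraints (SGL)

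### 3.1 Graph Laplacian operator $\mathcal L$

The Laplacian $\mathcal L\mathbf w$ has off-diagonal entries $-w_{ij}$ and diagonal entries $\sum_{j\ne i}w_{ij}$. It is linear in $\mathbf w$, and it is positive semidefinite when $\mathbf w\ge\mathbf 0$.

**Lemma 2.** *Every $\mathbf v\in\mathbb R^{p(p-1)/2}$ satisfies $2\|\mathbf v\|^2\le\|\mathcal L\mathbf v\|^2\le2p\|\mathbf v\|^2$.*

*Proof.* We have $\|\mathcal L\mathbf v\|^2=2\|\mathbf v\|^2+\sum_i\big(\sum_{j\ne i}v_{ij}\big)^2$. By Cauchy–Schwarz, the sum over $i$ is at most $2(p-1)\|\mathbf v\|^2$. ∎

### 3.2 SGL algorithm

Fix $\beta>0$, $0<c_1\le c_2$ and $1\le k<p$, and put $q=p-k$. Let $K$ be any symmetric $p\times p$ matrix; the choice $K=S+\alpha(2I-\mathbf 1\mathbf 1^T)$ corresponds to (1). SGL addresses the problem

$$
\begin{aligned}
\underset{\mathbf w,\,U,\,\boldsymbol\lambda}{\text{minimize}}\quad&F=-\sum_{i=1}^q\log\lambda_i+\operatorname{tr}(K\mathcal L\mathbf w)+\frac\beta2\|\mathcal L\mathbf w-U\Lambda U^T\|^2\\
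\text{subject to}\quad&\mathbf w\ge\mathbf 0,\qquad U^TU=I_q,\qquad\boldsymbol\lambda\in\mathcal S_\lambda,
\end{aligned} \tag{4}
$$

where $U\in\mathbb R^{p\times q}$ and $\mathcal S_\lambda=\{c_1\le\lambda_1\le\dots\le\lambda_q\le c_2\}$. One iteration consists of the next three updates, in order.

#### 3.2.1 Update of $\mathbf w$

Apply (2) with $\kappa=2p\beta$. Kumar et al. write this as a step of size $1/(2p)$ for $F/\beta$.

#### 3.2.2 Update of $U$

Choose any orthogonal matrix $Q$ of eigenvectors of $\mathcal L\mathbf w^{t+1}$, with the eigenvalues in nondecreasing order. Its last $q$ columns form $U^{t+1}$.

**Lemma 3.** *Let $X=Q\operatorname{Diag}(\boldsymbol\xi)Q^T$ with $Q$ orthogonal, and let $\boldsymbol\xi,\mathbf a\in\mathbb R^p$ both be nondecreasing. Then $P=Q$ minimizes $\|X-P\operatorname{Diag}(\mathbf a)P^T\|$ over orthogonal matrices $P$.*

*Proof.* Expanding the square, we must maximize $\langle X,P\operatorname{Diag}(\mathbf a)P^T\rangle$. Let $E_j$ be the projector onto the coordinates $j,\dots,p$. Since

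$$
\operatorname{Diag}(\mathbf a)=a_1I+\sum_{j\ge2}(a_j-a_{j-1})E_j,
$$

it suffices to treat each $E_j$. Now $\langle X,PE_jP^T\rangle=\sum_i\xi_i\pi_i$, where the $\pi_i$ are the diagonal entries of the orthogonal projector $Q^TPE_jP^TQ$. They lie in $[0,1]$ and add up to $p-j+1$. So $\sum_i\xi_i\pi_i\le\xi_j+\dots+\xi_p$, with equality at $P=Q$. ∎

#### 3.2.3 Update of $\boldsymbol\lambda$

Let $\boldsymbol\lambda^{t+1}$ minimize $F(\mathbf w^{t+1},U^{t+1},\cdot)$ over $\mathcal S_\lambda$. Up to a constant, this function is

$$
\sum_{i=1}^q\Big(-\log\lambda_i+\frac\beta2(\lambda_i-d_i)^2\Big), \tag{5}
$$

where $d_1\le\dots\le d_q$ are the eigenvalues belonging to the columns of $U^{t+1}$.

**Lemma 4.** *Put $\rho(d)=\big(d+\sqrt{d^2+4/\beta}\big)/2$. The unique minimizer of (5) over $\mathcal S_\lambda$ is*

$$
\lambda_i=\min\{c_2,\max\{c_1,\rho(d_i)\}\}. \tag{6}
$$

*Proof.* The $i$-th summand is strictly convex, with its minimum at $\rho(d_i)$. So (6) is the unique minimizer over the larger set $[c_1,c_2]^q$. It lies in $\mathcal S_\lambda$ because $\rho$ is increasing and the $d_i$ are sorted. ∎

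Kumar et al. compute this minimizer with an iterative routine, their Algorithm 1. Appendix 7.1 confirms that the routine returns (6). As we recall it, their R package `spectralGraphTopology` also clips in this way, and we claim no novelty for the formula.

#### 3.2.4 Convergence of SGL

**Theorem 1** (Kumar et al., 2019a, Theorem 5). *From any starting point, the SGL iterates $(\mathbf w^t,U^t,\boldsymbol\lambda^t)$ are bounded, and all their limit points are KKT points of (4). In particular, the iterates converge to the set of KKT points.*

*Proof.* One iteration produces a feasible point, so we may assume that $\mathbf x^0$ is feasible. The three hypotheses of Lemma 1 hold:

- (a) The pair $(U,\boldsymbol\lambda)$ ranges over a compact set. By Lemma 2, $F\ge\beta\|\mathbf w\|^2-C(1+\|\mathbf w\|)$ for some constant $C$. So $\mathcal C$ is closed and bounded.
- (b) $F$ is quadratic in $\mathbf w$. Its second-order term in a direction $\mathbf v$ is $\frac\beta2\|\mathcal L\mathbf v\|^2$, which is at most $\frac\kappa2\|\mathbf v\|^2$ by Lemma 2.
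- (c) Apply Lemma 3 with $X=\mathcal L\mathbf w^{t+1}$, $\mathbf a=(0,\dots,0,\boldsymbol\lambda^t)$, and an orthogonal $P$ whose last $q$ columns are $U^t$. This shows that the update of $U$ does not increase $F$. Neither does the minimization over $\boldsymbol\lambda$.

Thus the iterates are bounded, and every limit point is feasible and satisfies (K1).

Let $D$ denote the diagonal part of $U^T(\mathcal L\mathbf w)U$. By construction, every iterate with $t\ge1$ satisfies

$$
(\mathcal L\mathbf w)U=UD,\qquad F(\mathbf w,U,\boldsymbol\lambda)\le F(\mathbf w,U,\boldsymbol\lambda')\quad\text{for all }\boldsymbol\lambda'\in\mathcal S_\lambda. \tag{7}
$$

By continuity, so does every limit point. The second relation gives (K3). The first gives

$$
\nabla_UF=-2\beta(\mathcal L\mathbf w-U\Lambda U^T)U\Lambda=-2\beta\,U(D-\Lambda)\Lambda,
$$

which is (K2) with the diagonal matrix $M=\beta(D-\Lambda)\Lambda$. ∎

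**Remark 1.** The proof also gives a rate. Conditions (K2) and (K3) hold exactly at every iterate with $t\ge1$. Writing $F^*$ for the optimal value of (4) and summing (3), we bound the residual of (K1) by

$$
\min_{1\le t\le T}\|\mathbf r(\mathbf x^t)\|^2\le\frac{2\,(F(\mathbf x^1)-F^*)}{\kappa T}.
$$

## 4. Convergence under Adjacency Spectral Constraints (SGA)

### 4.1 Graph adjacency operator $\mathcal A$

The adjacency matrix $\mathcal A\mathbf w$ has off-diagonal entries $w_{ij}$ and zero diagonal. Hence $\|\mathcal A\mathbf v\|^2=2\|\mathbf v\|^2$.

### 4.2 SGA algorithm

Fix $\gamma>0$, an even integer $b\le p$, and $c_1'\ge c_2'>0$. Put $J=\mathbf 1\mathbf 1^T/p$ and

$$
\mathcal S_\psi=\{\boldsymbol\psi\in\mathbb R^b:\ \psi_i=-\psi_{b+1-i}\text{ for all }i,\quad c_1'\ge\psi_1\ge\dots\ge\psi_{b/2}\ge c_2'\}. \tag{8}
$$

SGA addresses the problem

$$
\begin{aligned}
\underset{\mathbf w,\,V,\,\boldsymbol\psi}{\text{minimize}}\quad&F=-\log\det(\mathcal L\mathbf w+J)+\operatorname{tr}(K\mathcal L\mathbf w)+\frac\gamma2\|\mathcal A\mathbf w-V\Psi V^T\|^2\\
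\text{subject to}\quad&\mathbf w\ge\mathbf 0,\qquad V^TV=I_b,\qquad\boldsymbol\psi\in\mathcal S_\psi.
\end{aligned} \tag{9}
$$

Points where $\mathcal L\mathbf w+J$ is singular have $F=+\infty$ and count as infeasible. One iteration has three steps:

1. Update $\mathbf w$ by (2).
2. Order an orthonormal eigenbasis of $\mathcal A\mathbf w^{t+1}$ by nonincreasing eigenvalue. Its first $b/2$ and last $b/2$ vectors form $V^{t+1}$.
3. Let $\boldsymbol\psi^{t+1}$ minimize $F$ over $\mathcal S_\psi$. It is the projection of $\mathbf e=\operatorname{diag}\big((V^{t+1})^T(\mathcal A\mathbf w^{t+1})V^{t+1}\big)$ onto that set.

**Remark 2.** These steps solve the subproblems posed by Kumar et al. (2019a). Two of their printed solution formulas contain sign slips, which we correct. In their Lemma 13, the gradient of the logarithmic term should be $-\mathcal L^*\big((\mathcal L\mathbf w+J)^{-1}\big)$, where $\mathcal L^*$ is the adjoint. In their Lemma 15, the reduced data should be $(e_i-e_{b+1-i})/2$.

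Kumar et al. take $\kappa=2\gamma+L_2$, where $L_2$ is an assumed Lipschitz constant for the gradient of the logarithmic term. The assumption serves to give hypothesis (b) of Lemma 1, so we assume only (b). No global Lipschitz constant exists, but the next lemma shows that (b) can always be arranged.

**Lemma 5.** *For every feasible $\mathbf x^0$ in (9), the set $\mathcal C$ is compact. Moreover, there is a $\kappa_0$ such that, whenever $\kappa\ge\kappa_0$, the inequality in (b) holds for every step (2) taken from a point of $\mathcal C$.*

*Proof.* See Appendix 7.2. ∎

**Theorem 2** (Kumar et al., 2019a, Theorem 6). *Start SGA at a feasible point, and let $\kappa$ be such that (b) holds. Any $\kappa\ge\kappa_0$ has this property. Then the iterates are bounded, and all their limit points are KKT points of (9).*

*Proof.* Lemma 5 gives (a). Inserting $p-b$ zeros in the middle of $\boldsymbol\psi^t$ gives a nonincreasing vector $\mathbf a$. Lemma 3, with both orders reversed, shows that step 2 does not increase $F$, and (c) follows. If $\kappa\ge\kappa_0$, then Lemma 5 and (3) show by induction that $\mathbf x^t\in\mathcal C$ and that (b) holds at every step.

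Lemma 1 now gives boundedness and (K1). The relations (7) hold with $(\mathcal A,V,\boldsymbol\psi)$ in place of $(\mathcal L,U,\boldsymbol\lambda)$. They give (K2) and (K3) as before, with $\gamma$ in place of $\beta$. ∎

## 5. Convergence under Joint Laplacian and Adjacency Spectral Constraints (SGLA)

SGLA adds the adjacency penalty to (4):

$$
\begin{aligned}
\text{minimize}\quad&F=-\sum_{i=1}^q\log\lambda_i+\operatorname{tr}(K\mathcal L\mathbf w)+\frac\beta2\|\mathcal L\mathbf w-U\Lambda U^T\|^2+\frac\gamma2\|\mathcal A\mathbf w-V\Psi V^T\|^2\\
\text{subject to}\quad&\mathbf w\ge\mathbf 0,\quad U^TU=I_q,\quad\boldsymbol\lambda\in\mathcal S_\lambda,\quad V^TV=I_b,\quad\boldsymbol\psi\in\mathcal S_\psi.
\end{aligned} \tag{10}
$$

Here $\mathcal S_\psi$ may be any nonempty polyhedron whose elements become nonincreasing when $p-b$ zeros are inserted in the middle. This includes (8) and the unbounded set of ordered symmetric spectra. One iteration applies (2) with $\kappa=2(p\beta+\gamma)$, and then updates $U$, $V$, $\boldsymbol\lambda$ and $\boldsymbol\psi$ as in Sections 3 and 4.

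**Theorem 3** (Kumar et al., 2019a, Theorem 7). *From any starting point, the SGLA iterates are bounded, and all their limit points are KKT points of (10).*

*Proof.* Again we may assume that $\mathbf x^0$ is feasible. The new penalty is nonnegative, so $\mathbf w$ is bounded on $\mathcal C$ as in Theorem 1. The penalty then bounds $\|\boldsymbol\psi\|=\|V\Psi V^T\|$, which gives (a). The second-order term of $F$ in $\mathbf w$ is $\frac\beta2\|\mathcal L\mathbf v\|^2+\gamma\|\mathbf v\|^2\le\frac\kappa2\|\mathbf v\|^2$, which gives (b).

For fixed $\mathbf w$, the objective is a function of $(U,\boldsymbol\lambda)$ plus a function of $(V,\boldsymbol\psi)$. The earlier arguments therefore give (c), and they give (7) for each pair. At a limit point, Lemma 1 yields (K1), and (7) yields (K2) and (K3). ∎

**Remark 3.** The same proof allows a closed convex $\mathcal S_\psi$ with this ordering property. Condition (K3) for $\boldsymbol\psi$ is then read as $\langle\nabla_{\boldsymbol\psi}F,\boldsymbol\psi'-\boldsymbol\psi\rangle\ge0$ for all $\boldsymbol\psi'\in\mathcal S_\psi$.

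## 6. Discussion and Conclusion

### 6.1 Discussion

In a general block method, updating one block spoils the optimality of the blocks before it. Uniqueness assumptions serve to recover that optimality in the limit. Here the eigenvector equation in (7) does not involve $\boldsymbol\lambda$, so it survives the eigenvalue update and nothing has to be recovered.

Like the original theorems, our results concern convergence to a set. The full sequence need not converge to a point, since the signs of the eigenvectors may change at every iteration.

### 6.2 Conclusion

The convergence of SGL follows from two facts: the spectral updates satisfy their KKT conditions exactly, and the weight step is the residual of the remaining condition. The same two facts account for SGA and SGLA.

## 7. Appendix

### 7.1 The original eigenvalue routine returns (6)

Algorithm 1 of Kumar et al. (2019a) starts from $\lambda_i=\rho(d_i)$. While $\boldsymbol\lambda\notin\mathcal S_\lambda$, it applies the following moves, each to a chain with at least one strict inequality:

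1. If $c_1\ge\lambda_1\ge\dots\ge\lambda_j$, set these entries to $c_1$.
2. If $\lambda_j\ge\dots\ge\lambda_q\ge c_2$, set these entries to $c_2$.
3. If $\lambda_i\ge\dots\ge\lambda_j$, set these entries to $\rho$ of the mean of $d_i,\dots,d_j$.

We take the chains to be maximal. No move then separates equal neighbors, and move 3 creates a new equal pair, so move 3 occurs fewer than $q$ times. Each other move puts one more entry at $c_1$ or $c_2$. Some move is available whenever $\boldsymbol\lambda\notin\mathcal S_\lambda$, so the routine stops in $\mathcal S_\lambda$. If $c_1=c_2$, this set is a single point and we are done.

Otherwise, call $i$ *low* if $\rho(d_i)\le c_1$, *high* if $\rho(d_i)\ge c_2$, and *middle* in the remaining case. The $d_i$ are sorted, so the classes occur in the order low, middle, high. Initially,

$$
\lambda_i\le c_1\ \ (i\text{ low}),\qquad\lambda_i=\rho(d_i)\ \ (i\text{ middle}),\qquad\lambda_i\ge c_2\ \ (i\text{ high}).
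$$

Moves 1 and 2 preserve these relations. Under these relations, a chain in move 3 is entirely low or entirely high. Since $\rho$ is increasing, move 3 preserves them too. The only point of $\mathcal S_\lambda$ that satisfies them is (6). ∎

### 7.2 Proof of Lemma 5

Write $N(\mathbf w)=\mathcal L\mathbf w+J$. Since $-\log\det N\ge-\operatorname{tr}N$ and the set (8) is bounded, we have $F\ge\gamma\|\mathbf w\|^2-C(1+\|\mathbf w\|)$ for some constant $C$. So $\mathcal C$ is bounded. The inequality $F\le F(\mathbf x^0)$ then keeps $\det N$ away from zero, so $\mathcal C$ is also closed.

Choose $\varepsilon>0$ and $G$ such that $N\succeq2\varepsilon I$ and $\|\nabla_{\mathbf w}F\|\le G$ on $\mathcal C$. Put

$$
\kappa_0=\max\big\{\sqrt{2p}\,G/\varepsilon,\ \ 2\gamma+2p/\varepsilon^2\big\}.
$$

Let $\kappa\ge\kappa_0$, $\mathbf x=(\mathbf w,\mathbf y)\in\mathcal C$ and $\mathbf r=\mathbf r(\mathbf x)$. Since $\mathbf w\ge\mathbf 0$, we have $\|\mathbf r\|\le G/\kappa$, and Lemma 2 gives $\|\mathcal L\mathbf r\|\le\varepsilon$. Hence $N_s=N(\mathbf w-s\mathbf r)\succeq\varepsilon I$ for $0\le s\le1$, and

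$$
\frac{d^2}{ds^2}F(\mathbf w-s\mathbf r,\mathbf y)=\big\|N_s^{-1/2}(\mathcal L\mathbf r)N_s^{-1/2}\big\|^2+2\gamma\|\mathbf r\|^2\le\Big(\frac{2p}{\varepsilon^2}+2\gamma\Big)\|\mathbf r\|^2\le\kappa\|\mathbf r\|^2.
$$

Taylor's theorem gives the inequality in (b). ∎
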